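# Wavelet estimation of a regression function, up to a constant, from clustered data with an unknown truncation mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression with clustered data in which individuals are recorded independently, each with an unknown probability $g(x,y)$ depending on its own covariate and response. Truncation times and lost individuals are never seen, and $g$ need not be smooth or monotone. With independent errors the regression function is in general not identifiable. We show that, for errors independent of the covariates and under positivity and continuity conditions, dependence within clusters identifies it up to an additive constant.

Suppose that the design is regular, the errors have positive local dependence of size $\kappa$, and $g$ is bounded below on a band along the curve. Then an adaptive nonlinear wavelet estimator based on $n$ clusters attains, modulo constants, the minimax mean integrated squared error $(n\kappa^2)^{-2s/(2s+1)}$ for piecewise $s$-smooth curves, $s\ge1$. For fixed $\kappa$ this is the complete-data rate. For curves without jumps and $g$ locally bounded below, any smooth dependence suffices. When only the copula of the responses is free of the covariates, the family of conditional quantile curves has minimax rate $(n\kappa^2)^{-2s/(2s+2)}$ under similar conditions. For clusters of known size we also give conditions for recovering the constant, the selection function and the population size.

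**Key words and phrases:** Clustered data; dependent truncation; identifiability; minimax rate; nonlinear wavelet estimator; rank correlation.

**AMS subject classifications:** 62G08; 62G20; 62N01.

## 1 Introduction

Nonlinear wavelet estimators are valued in curve estimation because isolated jumps do not change the order of their mean integrated squared error (MISE). Hall and Patil (1996) established this for regression. For a curve of smoothness $s$ that order is $n^{-2s/(2s+1)}$, which is optimal with complete data (Stone, 1982).

Lifetime data are often left truncated: a response $Y$ and its covariate $X$ are recorded only if $Y\ge T$. Ould-Saïd and Lemdani (2006) estimated the regression function by weighting each record with the inverse of its estimated probability of being recorded. De Uña-Álvarez, Liang and Rodríguez-Casal (2010) combined these weights with wavelet thresholding. They obtained the complete-data rate for $\alpha$-mixing samples, with clusters such as families as their motivating example. Their paper is our starting point.

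The weights require $T$ to be observed and independent of $(X,Y)$. Chaieb et al. (2006) replaced independence by a parametric copula, and Wang et al. (2024) by independence given covariates; both still observe $T$. For a known threshold, Honoré (1992) treated linear panel models and Lewbel and Linton (2002) nonparametric regression. Kouridakis et al. (2026) treat linear regression with an unknown truncation set.

The closest ideas come from the literature on missing data. Tang et al. (2003) and D'Haultfœuille (2010) use an auxiliary variable that is related to the response but has no direct effect on selection. Breunig et al. (2018) derive regression rates in such a setting, and Li et al. (2023) let the components of a multivariate response play this role for one another. The nonparametric versions of this approach invert a conditional expectation operator, which is in general an ill-posed problem. They also need to know which values are missing, and a truncated sample does not show this.

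In this paper the probability of being recorded,
$$g(x,y)=\mathbb P(T\le Y\mid X=x,Y=y),$$
is an unknown measurable function. We observe neither $T$ nor the original cluster sizes. We show that the dependence within clusters, usually an obstacle in the asymptotic theory, determines the shape of the regression curve at the complete-data rate.

To see why, let $Y_k=m(X_k)+\varepsilon_k$, and let $q$ be the joint density of two errors in a cluster. Among recorded pairs, the density of $Y_2$ given $(X_1,Y_1,X_2)$ is proportional to
$$q\big(Y_1-m(X_1),\,y-m(X_2)\big)\,g(X_2,y).$$
The factor $g(X_1,Y_1)$ has cancelled, and the first member enters only through its error. We therefore choose the curve whose residuals best rank the responses of the partners. Neither $g$ nor any weight is estimated.

Several ingredients are borrowed. Cancelling selection factors by comparing two units is due to Kalbfleisch (1978) and Liang and Qin (2000). Maximum rank correlation is due to Han (1987). The gain in rate from the Hoeffding projection appears in Sherman (1993) and Clémençon et al. (2008). To our knowledge, the identification of $m$ in this model and the rates below are new.

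Section 2 describes the model and the estimators. Section 3 states the results, Section 4 proves them, and Section 5 gives examples. Auxiliary lemmas are in the Appendix.

## 2 Notations and Wavelet-based Estimators

The population consists of independent, identically distributed (i.i.d.) clusters. A cluster has a bounded random size $K\ge2$ and members $\xi_k=(X_k,Y_k)\in[0,1]\times\mathbb R$. The model has two parts.

**(M1)** Given $K$ and $\xi_1,\dots,\xi_K$, the members are recorded independently, the $k$-th with probability $g(\xi_k)$.

**(M2)** There is a measurable function $R_0(x,y)$, continuous and strictly increasing in $y$, with the following property. Given $K$ and $X_1,\dots,X_K$, every pair of distinct errors $\varepsilon_k=R_0(\xi_k)$ has the same density $q$, which does not depend on these variables.

The *location model* is the case $R_0(x,y)=y-m(x)$. We do not center the errors, and we use the loss
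$$\mathcal L(\hat m,m)=\min_{t\in\mathbb R}\int_0^1(\hat m-m-t)^2 .$$
In general $R_0$ may be the conditional distribution function $F(y\mid x)$. Then (M2) says that the copula of two responses is free of the covariates. The level sets of $R_0$ are the conditional quantile curves.

The data are $n$ independent copies of the set of recorded members of a cluster, conditioned to be nonempty. We write $\mathbb P,\mathbb E$ for the population and $P,E$ for the data. For a point $\xi=(x,y)$ we put $e=R_0(\xi)$, with matching subscripts and primes.

Let $\mathcal S_i$ be the set of ordered pairs of distinct members of the $i$-th recorded cluster. Assume that the mean measure of the pairs $(X_k,X_l)$, $k\ne l$, in a population cluster has a density $v$. By (M1) and (M2), the mean measure of $\mathcal S_i$ is
$$\Lambda(d\xi_1,d\xi_2)=\lambda\,v(x_1,x_2)\,q(e_1,e_2)\,g(\xi_1)g(\xi_2)\,dx_1de_1dx_2de_2, \tag{2.1}$$
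where $1/\lambda$ is the probability that a cluster has a recorded member. The local dependence function of Holland and Wang (1987) is
$$\gamma(e_1,e_2)=\frac{\partial^2\ln q(e_1,e_2)}{\partial e_1\,\partial e_2}.$$

Divide $[0,1]$ into $B=\lceil\sqrt n\,\rceil$ equal bins, and write $x\sim x'$ when $x$ and $x'$ share a bin. For a function $R(x,y)$ define
$$\Gamma_n(R)=\frac{B}{n(n-1)}\sum_{i\ne j}\ \sum_{\substack{(\xi_1,\xi_2)\in\mathcal S_i\\(\xi_1',\xi_2')\in\mathcal S_j}}I(x_2\sim x_2')\,\operatorname{sgn}(y_2-y_2')\,\operatorname{sgn}\{R(\xi_1)-R(\xi_1')\}. \tag{2.2}$$

For $d=1,2$, let $\psi_1,\psi_2,\dots$ be an orthonormal wavelet basis of $L_2([0,1]^d)$, listed from coarse to fine levels. We use the basis of Cohen et al. (1993) with $r$ vanishing moments, and its usual tensor version when $d=2$. Following the coding idea of Donoho (1996), consider the expansions
$$f=2^{-a}\sum_{k=1}^{L}z_k\psi_{i_k},\qquad \ell(f)=a+\sum_{k=1}^L\{1+\ln(i_k-i_{k-1})+\ln|z_k|\}. \tag{2.3}$$
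Here $a\ge1$, $L\ge0$, $z_k\neq0$ and $0=i_0<i_1<\dots<i_L$ are integers. We call $\ell(f)$ the length of the expansion.

In the location model take $d=1$, and let $A$ be a bound for $|m|$. Let $\mathcal R_j$ consist of the functions $y-\mu(x)$, where $\mu$ is an expansion of length at most $2^j$ clipped to $[-A,A]$. In the general model take $d=2$, and let $\mathcal R_j$ consist of the expansions of length at most $2^j$.

Split the clusters into two halves, and compute (2.2) for each half with its own sample size.

1. For each $j\ge0$ with $2^j\le\sqrt n$, let $\hat R_j$ maximize the first criterion over $\mathcal R_j$.
2. Let $\hat R$ maximize the second criterion over the $\hat R_j$.

In the location model, $\hat R=y-\hat m(x)$ defines $\hat m$. In the general model we estimate
$$\tau(x,y,x')=\int_0^1I\{R_0(x',y')<R_0(x,y)\}\,dy'. \tag{2.4}$$
This is the height at $x'$, clipped to $[0,1]$, of the quantile curve through $(x,y)$. The estimator $\hat\tau$ replaces $R_0$ by $\hat R$ in (2.4).

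## 3 Main Results

Call a location model *regular* if $m$ is continuous, $q$ is continuous and positive on $\mathbb R^2$, and $v>0$ almost everywhere.

**Theorem 3.1** *Consider a regular location model.*

*(i) Suppose that $g(x,y)>0$ whenever $y-m(x)$ lies in an open interval $J_0$, and that $q$ does not factorize on $J_0\times J_0$. If another regular location model, with curve $\tilde m$, gives the same law of the data, then $\tilde m-m$ is constant.*

*(ii) Suppose instead that the errors are i.i.d. given $K$ and the covariates, that $\sup g<1$, and that $g$ vanishes for large $|y|$. Then every continuous $\tilde m$ sufficiently close to $m$ in the supremum norm is compatible with the law of the data.*

In (i) the two models may have different $g$, $q$, $v$ and cluster sizes.

For the rates, fix $A\ge8$ and $1\le s\le r$. Let $\mathcal H^s$ be the set of functions whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $A$, those of order $k$ being Hölder with exponent $s-k$ and constant $A$. A function on $[0,1]$ is *piecewise* in $\mathcal H^s$ if this holds on each of at most $A$ intervals partitioning $[0,1]$. Positive constants $c,C$ depend only on $A$, $s$ and the basis, and also on $A'$ in Theorem 3.4. In particular, they do not depend on $n$ or $\kappa$.

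**(A1)** $K\le A$ and $v(x,x')=v_0(x)v_0(x')w(x,x')$, where $v_0$ and $w$ take values in $[1/A,A]$ and $w$ is $A$-Lipschitz.

**(A2)** There are intervals $J_0\subset J$ with lengths in $[1/A,A]$ such that $g(\xi)\ge1/A$ when $e\in J_0$, and $g(\xi)=0$ when $e\notin J$.

**(A3)** On $J\times J$, $q$ is twice continuously differentiable, $1/A\le q\le A$, and $\kappa\le\gamma\le A\kappa$ for some $0<\kappa\le1$.

**Remark 3.1** No smoothness is required of $g$ or $v_0$. The position of the band $J_0$ is unknown, and $g$ may vanish everywhere outside it. In the location model, errors can be confined to a bounded interval by discarding records with large $|y|$, since this only changes $g$.

**Theorem 3.2** *Assume (M1), (M2) and (A1)–(A3), with $n\ge4$ and $n\kappa^2\ge\ln n$.*

*(i) In the location model, if $m$ is piecewise in $\mathcal H^s$, then*
$$E\,\mathcal L(\hat m,m)\le C(n\kappa^2)^{-2s/(2s+1)}.$$

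*(ii) In the general model, suppose that $g\ge1/A$ on $[0,1]^2$ and $g=0$ elsewhere. Suppose that on this square $R_0\in\mathcal H^s$ and $\partial R_0/\partial y\ge1/A$ almost everywhere. Then*
$$E\int_{[0,1]^3}(\hat\tau-\tau)^2\le C(n\kappa^2)^{-2s/(2s+2)}.$$

**Theorem 3.3** *Let $0<\kappa\le1$ and $n\kappa^2\ge1$. Over the models of Theorem 3.2(i), every estimator has maximal risk at least $c(n\kappa^2)^{-2s/(2s+1)}$. Over those of Theorem 3.2(ii), it has maximal risk at least $c(n\kappa^2)^{-2s/(2s+2)}$. Both bounds hold even if $K=2$ and $q$ and $v$ are known.*

**Remark 3.2** (a) The estimators do not use $s$, $\kappa$, $g$, $q$ or $v$. The degree of smoothing is chosen from the data, with no logarithmic loss.

(b) The effective sample size is $n\kappa^2$, so stronger dependence gives better estimates.

(c) With complete data, $F(y\mid x)$ is a univariate regression function for each $y$. Thus unknown truncation costs one dimension for unrestricted quantile curves, and nothing in the exponent for the location model.

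For curves without jumps, the dependence need not be positive.

**Theorem 3.4** *Consider the location model under (A1), with $m\in\mathcal H^s$. Suppose that for some $A'\ge A$:*

* *$g(x,y)\ge1/A'$ for $|y|\le3A$;*
* *on $[-4A,4A]^2$, $\ln q$ and its derivatives up to order two are bounded by $A'$ and $A'$-Lipschitz;*
* *$\max_{[-A,A]^2}|\gamma|\ge1/A'$.*

*Then there is an estimator $\check m$, depending only on $A$, $A'$ and the basis, with $E\,\mathcal L(\check m,m)\le Cn^{-2s/(2s+1)}$.*

When the cluster size is known, as for twins, more can be recovered. Let $\theta$ be the expected fraction of a population cluster that is recorded. Call $q$ *complete* if $\mathbb E[a(\varepsilon_2)\mid\varepsilon_1]=0$ implies $a(\varepsilon_2)=0$ almost surely, for integrable $a(\varepsilon_2)$.

**Theorem 3.5** *Consider models that satisfy (M1), with $g>0$ everywhere and a known constant $K\ge2$.*

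*(i) The law of the data determines $\theta$.*

*(ii) Suppose that two such models are regular location models with the same law of the data, and that one has a complete $q$. Then they have the same conditional law of $Y$ given $X$, and their selection functions agree almost everywhere up to a factor depending on $x$. If both selection functions depend on $y$ only, they agree almost everywhere.*

*(iii) Suppose that $K\le A$ and $g(x,y)=G(y)$, with $G$ unknown, nondecreasing and at least $1/A$. If the population has a fixed unknown number $N$ of individuals, there is an estimator with $\mathbb E|\hat N-N|\le C\sqrt N$.*

**Remark 3.3** Parts (i) and (iii) need neither (M2) nor any condition on the dependence, so they hold even when $g$ is not identified. The duality in their proof is familiar from instrumental variable models; see Severini and Tripathi (2012). The use of completeness in (ii) follows D'Haultfœuille (2010).

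## 4 Proofs of Main Results

For a positive function $q$ put
$$S_q(e_1,e_1';e_2,e_2')=\ln\frac{q(e_1,e_2)\,q(e_1',e_2')}{q(e_1',e_2)\,q(e_1,e_2')}.$$
If $q$ is twice continuously differentiable, then $S_q=\int_{e_1'}^{e_1}\int_{e_2'}^{e_2}\gamma$.

**Proof of Theorem 3.1.** (i) Put $u=m-\tilde m$. Both models have the same measure (2.1), and its density is positive almost everywhere on $\{e_1,e_2\in J_0\}$. Take the cross ratio of this density at points $\xi_1,\xi_1'$ with the same covariate $x_1$ and at points $\xi_2,\xi_2'$. All factors $g$ and $v$ cancel, in both models. Hence
$$S_q(e_1,e_1';e_2,e_2')=S_{\tilde q}\big(e_1+u(x_1),e_1'+u(x_1);\,e_2+u(x_2),e_2'+u(x_2')\big). \tag{4.1}$$
This holds almost everywhere, and by continuity for all covariates and all errors in $J_0$.

Fix $x_1,e_1,e_1'$, and let
$$\chi(t)=\ln\tilde q(e_1+u(x_1),t)-\ln\tilde q(e_1'+u(x_1),t).$$
The right side of (4.1) is $\chi(e_2+u(x_2))-\chi(e_2'+u(x_2'))$. Let $[t_0,t_1]$ be the range of $u$. Taking $e_2=e_2'=e$ shows that $\chi$ is constant on $e+[t_0,t_1]$ for every $e\in J_0$.

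If $t_0<t_1$, these intervals overlap, so $\chi$ is constant on $J_0+[t_0,t_1]$. Then $S_q=0$ on $J_0^4$, which means that $q$ factorizes on $J_0\times J_0$. This is excluded, so $u$ is constant.

(ii) Let $f$ be the density of one error, and put
$$\tilde g(x,y)=g(x,y)\,\frac{f(y-m(x))}{f(y-\tilde m(x))}.$$
Since $f$ is continuous and positive, $\tilde g\le1$ when $\tilde m$ is close enough to $m$. Keep the law of $K$ and the covariates unchanged. Given these, members are recorded independently in both models, with the same response subdensity $g(x,y)f(y-m(x))$. ■

**Proof of Theorem 3.2.** We work under the following condition, which will also serve for Theorem 3.4.

**(H)** The $\mathcal S_i$ are i.i.d. sets of at most $C$ ordered pairs, with mean measure $w(x_1,x_2)q(e_1,e_2)\pi_1(d\xi_1)\pi_2(d\xi_2)$ and $w$ as in (A1). Moreover:

* In the coordinates $(x,e)$, $\pi_k$ has a density that is at most $C$, vanishes for $e\notin J_k$, and is at least $c$ for $e\in J_k^0$. The intervals $J_k^0\subset J_k$ have lengths in $[c,C]$.
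* On $J_1\times J_2$ we have $c\le q\le C$ and $\kappa\le\gamma\le C\kappa$.
* For every response $y$ that can be recorded, $R_0(\cdot,y)$ is $C$-Lipschitz on each of at most $C$ fixed intervals partitioning $[0,1]$.

Under the assumptions of the theorem,
$$1/\lambda\ge A^{-1}\mathbb P(\varepsilon_1,\varepsilon_2\in J_0)\ge A^{-4}.$$
So (H) holds with $\pi_1=\pi_2=\lambda^{1/2}v_0\,g\,dx\,de$.

For a function $R$ define
$$\Delta_R(\xi,\xi')=\operatorname{sgn}(e-e')-\operatorname{sgn}\{R(\xi)-R(\xi')\},$$
$$\mathcal D(R)=\iint|e-e'|\,|\Delta_R|\,d\pi_1d\pi_1,\qquad \rho_R(\xi)=\int|\Delta_R(\xi,\xi')|\,\pi_1(d\xi').$$
Note that $(e-e')\Delta_R=|e-e'||\Delta_R|$, and that $\mathcal D(R)$ and $\rho_R$ are at most $C$.

*Step 1. Two bounds involving $\mathcal D$.* We have $\pi_1\{\xi':|e'-e|\le t\}\le Ct$ for all $t>0$. Therefore
$$\rho_R(\xi)\le Ct+t^{-1}\int|e-e'||\Delta_R|\,\pi_1(d\xi').$$
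Optimizing in $t$, squaring and integrating gives
$$\int\rho_R^2\,d\pi_1\le C\mathcal D(R),\qquad \int\rho_R\,d\pi_1\le C\mathcal D(R)^{1/2}. \tag{4.2}$$

If $\Delta_R(\xi,\xi')\neq0$, then $|e-e'|$ is at most twice the larger of $|R-R_0|(\xi)$ and $|R-R_0|(\xi')$. By symmetry,
$$\mathcal D(R)\le4\iint|e-e'|\,I\{|e-e'|\le2|R-R_0|(\xi)\}\,d\pi_1d\pi_1\le C\int(R-R_0)^2d\pi_1. \tag{4.3}$$

*Step 2. The mean of the criterion.* Put $U(R)=\Gamma_n(R_0)-\Gamma_n(R)$. We show that, for $n\ge C$,
$$c\kappa\mathcal D(R)-C\sqrt{\mathcal D(R)/n}\ \le\ EU(R)\ \le\ C\kappa\mathcal D(R)+C\sqrt{\mathcal D(R)/n}. \tag{4.4}$$

Let $\nu(d\xi_2,d\xi_2')=B\,I(x_2\sim x_2')\pi_2(d\xi_2)\pi_2(d\xi_2')$. This measure is symmetric, and each bin contributes mass at most $C/B$. The lower bound on the density of $\pi_2$ gives $\int|e_2-e_2'|\,d\nu\ge c$. We have $EU(R)=\iint\Delta_RH\,d\pi_1d\pi_1$, where
$$H(\xi,\xi')=\int\operatorname{sgn}(y_2-y_2')\,w(x,x_2)w(x',x_2')\,q(e,e_2)q(e',e_2')\,d\nu .$$

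In $w$, replace $x_2$ and $x_2'$ by the midpoint $\bar x$ of their bin. This changes $H$ by at most $C/B$. Next exchange $\xi_2$ and $\xi_2'$ and average the two expressions:
$$H=\frac12\int\operatorname{sgn}(y_2-y_2')\,w(x,\bar x)w(x',\bar x)\{q(e,e_2)q(e',e_2')-q(e,e_2')q(e',e_2)\}\,d\nu+O(B^{-1}).$$
Both products in the braces lie in $[c,C]$, and the logarithm of their ratio is $\int_{e'}^e\int_{e_2'}^{e_2}\gamma$. By the mean value theorem, their difference is $\kappa(e-e')(e_2-e_2')$ times a factor in $[c,C]$. Thus
$$H(\xi,\xi')=\kappa(e-e')h(\xi,\xi')+O(B^{-1}),\qquad c-C\int_{\mathcal N}|e_2-e_2'|\,d\nu\le h\le C,$$
where $\mathcal N=\{\operatorname{sgn}(y_2-y_2')\ne\operatorname{sgn}(e_2-e_2')\}$.

On $\mathcal N$, monotonicity of $R_0$ in $y$ gives
$$|e_2-e_2'|\le|R_0(x_2,y_2)-R_0(x_2',y_2)|.$$
This is at most $C/B$, except in the at most $C$ bins that meet a break point. Those bins have total $\nu$-mass at most $C/B$. Hence $c\le h\le C$ for $n\ge C$. By (4.2), the term $O(B^{-1})$ contributes at most $C\sqrt{\mathcal D(R)/n}$ to $EU(R)$. This proves (4.4).

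*Step 3. Fluctuations.* Fix $R$ and write $\mathcal D=\mathcal D(R)$. We show that, for $1\le t\le5\sqrt n$, with probability at least $1-C\exp(-t)$,
$$|U(R)-EU(R)|\le C\big(\sqrt{\mathcal Dt/n}+t/n\big). \tag{4.5}$$

The variable $U(R)$ is a $U$-statistic whose symmetric kernel $k$ satisfies
$$|k(\mathcal S_1,\mathcal S_2)|\le B\sum_{\mathcal S_1}\sum_{\mathcal S_2}I(x_2\sim x_2')\,|\Delta_R(\xi_1,\xi_1')|\le CB.$$
Each bin has $\pi_2$-mass at most $C/B$, so
$$E(|k|\mid\mathcal S_1)\le C\sum_{(\xi_1,\xi_2)\in\mathcal S_1}\rho_R(\xi_1)\le C. \tag{4.6}$$
By (4.2) and (4.6), the projection $E(k\mid\mathcal S_1)$ is bounded by $C$ and has second moment at most $C\mathcal D$. Bernstein's inequality then bounds the linear term of the Hoeffding decomposition as in (4.5).

Let $k_2$ be the degenerate kernel in that decomposition. From (4.2) and (4.6),
$$\|k_2\|_\infty\le CB,\qquad E(|k_2|\mid\mathcal S_1)\le C,$$
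$$E(k_2^2\mid\mathcal S_1)\le CB,\qquad Ek_2^2\le Ek^2\le CB\sqrt{\mathcal D}.$$
The second bound and Schur's test show that $k_2$ has operator norm at most $C$. By Lemma 6.1, with probability at least $1-C\exp(-t)$ the degenerate term is at most
$$C\big(\mathcal D^{1/4}t^{1/2}n^{-3/4}+tn^{-1}+t^{3/2}n^{-5/4}+t^2n^{-3/2}\big).$$
The first summand is the geometric mean of $\sqrt{\mathcal D/n}$ and $t/n$. The last two are at most $Ct/n$, because $t\le5\sqrt n$. This proves (4.5).

*Step 4. An oracle inequality.* Let $\mathcal R$ be a finite set with $\ln|\mathcal R|\le4\sqrt n$, and let $R^*$ maximize $\Gamma_n$ over it. Take $t=u+\ln|\mathcal R|$ with $1\le u\le\sqrt n$. Combine (4.4), (4.5) and the inequality of arithmetic and geometric means. With probability at least $1-C\exp(-u)$, every $R\in\mathcal R$ satisfies
$$c\kappa\mathcal D(R)-\frac{Ct}{n\kappa}\le U(R)\le C\kappa\mathcal D(R)+\frac{Ct}{n\kappa}.$$
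Since $R^*$ minimizes $U$, on this event
$$\mathcal D(R^*)\le C\min_{\mathcal R}\mathcal D+\frac{Ct}{n\kappa^2}.$$
Integrate in $u$, and use $\mathcal D\le C$ on the remaining event of probability at most $C\exp(-\sqrt n)$. We obtain
$$E\mathcal D(R^*)\le C\min_{\mathcal R}\mathcal D+C\,\frac{1+\ln|\mathcal R|}{n\kappa^2}. \tag{4.7}$$
For $n\le C$ this bound holds trivially.

By Lemma 6.2, $\ln|\mathcal R_j|\le2^{j+1}$. Apply (4.7) to each $\mathcal R_j$ on the first half of the sample. Then condition on that half and apply (4.7) to $\{\hat R_j\}$ on the second. Together with (4.3), this gives
$$E\mathcal D(\hat R)\le C\min_{2^j\le\sqrt n}\Big\{\min_{R\in\mathcal R_j}\int(R-R_0)^2d\pi_1+\frac{2^j+\ln\ln n}{n\kappa^2}\Big\}.$$

In case (i), the $x$-marginal of $\pi_1$ has a bounded density, and clipping does not increase the distance to $m$. In case (ii), the density of $\pi_1$ in the coordinates $(x,y)$ lies in $[c,C]$ on the square. So in both cases Lemma 6.2 bounds the inner minimum by $C2^{-2js/d}$.

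Choose $j$ with $2^j\le(n\kappa^2)^{d/(2s+d)}<2^{j+1}$. This is allowed because $d/(2s+d)\le1/2$. Since $n\kappa^2\ge\ln n$, we also have $\ln\ln n\le C2^j$. Therefore
$$E\mathcal D(\hat R)\le C(n\kappa^2)^{-2s/(2s+d)}. \tag{4.8}$$

*Step 5. From $\mathcal D$ to the loss.* In case (i), put $\delta=(\hat m-m)(x)-(\hat m-m)(x')$, so that $|\delta|\le4A$. We have $|\Delta_{\hat R}|=2$ whenever $e-e'$ lies strictly between $0$ and $\delta$. If $l$ is the length of $J_1^0$, it follows that
$$\mathcal D(\hat R)\ge c\iint\int_0^{|\delta|\wedge l}t(l-t)\,dt\,dx\,dx'\ge c\iint\delta^2\,dx\,dx'\ge c\,\mathcal L(\hat m,m).$$

In case (ii), the set $\{y'\in[0,1]:|R_0(x',y')-e|\le t\}$ has measure at most $2At$. The argument for (4.2) gives
$$|\hat\tau-\tau|^2(x,y,x')\le\Big(\int_0^1|\Delta_{\hat R}(\xi,\xi')|\,dy'\Big)^2\le C\int_0^1|e-e'||\Delta_{\hat R}(\xi,\xi')|\,dy'.$$
Hence $\int(\hat\tau-\tau)^2\le C\mathcal D(\hat R)$. Both assertions now follow from (4.8). ■

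**Proof of Theorem 3.3.** Take $K=2$, independent uniform covariates, $J=[-1/4,1/4]$ and
$$q(e,e')=4(1+4\kappa ee')\quad\text{on }J\times J.$$
The margins are uniform and $3\le q\le5$. Also $\gamma=4\kappa(1+4\kappa ee')^{-2}\in[\kappa,8\kappa]$, and the first derivatives of $q$ are bounded by $4\kappa$.

We use models indexed by a smooth function $\phi$, with $g=0$ outside a rectangle $W$.

* In case (i), let $m=\phi$ with $|\phi|\le1/16$. Take $W=[0,1]\times[-1/8,1/8]$ and $g=1$ on $W$. Then (A2) holds with $J_0=[-1/16,1/16]$.
* In case (ii), let $R_0=(y-1/2)/2+\phi(x,y)$, where $\phi$ is supported in $(0,1/2)^2$ and $|\partial_y\phi|\le1/4$. Take $W=[0,1]^2$ and $g=1/(4\partial_yR_0)\in[1/3,1]$ on $W$. Then (A2) holds with $J_0=J$.

Reveal the labels of the recorded members, which can only add information. Take densities with respect to the uniform law on $W$. In both cases, the outcome that both members are recorded has density
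$$p_2(\xi_1,\xi_2)=q(R_0(\xi_1),R_0(\xi_2))/16,$$
and the outcome that only a given member is recorded has density $p_1(\xi)=1/2-\int p_2(\xi,\cdot)$.

Both densities lie in $[3/16,5/16]$. Each differs from its value at $\phi=0$ by at most $C\kappa\|\phi\|_2$ in $L_2$. The probability of a nonempty record is $1-\iint p_2\ge11/16$, and it changes by at most the same amount. Bounding the Kullback–Leibler divergence of one cluster by its $\chi^2$ divergence, we get for the whole sample
$$\mathrm{KL}(P_\phi,P_0)\le Cn\kappa^2\|\phi\|_2^2. \tag{4.9}$$

Let $\varphi\neq0$ be smooth, supported in $(0,1)^d$, with integral zero. Put $p=8\lceil(n\kappa^2)^{1/(2s+d)}\rceil$ and
$$\phi_\omega=c_0\,p^{-s}\sum_{k\in\{0,\dots,p-1\}^d}\omega_k\,\varphi(2p\,\cdot-k),\qquad\omega_k\in\{0,1\}.$$
Since $s\ge1$, all these models are admissible when $c_0$ is small.

In case (i), $\mathcal L(\phi_\omega,\phi_{\omega'})=\|\phi_\omega-\phi_{\omega'}\|_2^2$. In case (ii), $\tau(x,y,x')=y+2\phi(x,y)$ for $x'\ge1/2$, so the squared distance between two targets is at least $2\|\phi_\omega-\phi_{\omega'}\|_2^2$. If $\omega$ and $\omega'$ differ in at least $p^d/8$ places, either quantity is at least $c\,c_0^2p^{-2s}$.

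The divergences in (4.9) are at most $Cc_0^2p^d$, which is below $p^d/200$ for small $c_0$. Lemma 6.3 gives the lower bound $cp^{-2s}$, as required. ■

**Proof of Theorem 3.4.** We use half of the clusters to find a rectangle on which $\gamma$ has one sign, and trim the other half to that rectangle. Trimming is one more selection, so it causes no bias. We may assume that $n$ is large.

*Step 1. A pilot estimator.* Let $\Omega=[0,1]\times[-3A,3A]$. For points $\xi_1,\xi_1',\xi_2,\xi_2'\in\Omega$ with $x_1'=x_1$, write $S_{m,q}=S_q(e_1,e_1';e_2,e_2')$. Let $\mathcal K$ be the set of pairs $(m,\ln q)$ in which $m$ is bounded by $A$ and $A$-Lipschitz, and $\ln q$ satisfies the conditions of the theorem on $[-4A,4A]^2$. This set is compact in $C^0\times C^2$.

Cover $\Omega$ by a regular grid of cells with sides at most $\eta$, and put $\pi=\lambda^{1/2}v_0\,g\,dx\,dy$. For cells $Q\ni\xi$ and $Q'\ni\xi'$, formula (2.1) gives
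$$\ln\Lambda(Q\times Q')=\ln\pi(Q)+\ln\pi(Q')+\ln w(x,x')+\ln q(e,e')+O(\eta).$$
Let $\hat\Lambda$ be the empirical mean measure of pairs in the first half. For fixed $\eta$, the finitely many masses $\Lambda(Q\times Q')$ are bounded below. By Chebyshev's inequality, all their logarithms are estimated within $\eta$, with probability at least $1-C_\eta/n$. We work on this event.

Let $\hat S$ be the logarithm of the cross ratio of $\hat\Lambda$ over the cells containing the four points. The terms in $\pi$ and $w$ cancel, so $\|\hat S-S_{m,q}\|_\infty\le C\eta$. Choose $(\tilde m,\ln\tilde q)\in\mathcal K$ to minimize $\|\hat S-S_{\tilde m,\tilde q}\|_\infty$. Then
$$\|S_{m,q}-S_{\tilde m,\tilde q}\|_\infty\le2C\eta. \tag{4.10}$$

If the left side of (4.10) were zero, the argument following (4.1) would show that $m-\tilde m$ is constant. Differentiating in $y_1$ and $y_2$ would also give
$$\gamma(y_1-m(0),y_2-m(0))=\tilde\gamma(y_1-\tilde m(0),y_2-\tilde m(0)),\qquad|y_1|,|y_2|\le3A. \tag{4.11}$$
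Put $\eta_0=1/(14A'^2)$. By compactness of $\mathcal K\times\mathcal K$, we can fix $\eta=\eta(A,A')$ so that (4.10) has two consequences: the oscillation of $m-\tilde m$ is at most $\eta_0$, and (4.11) holds within $\eta_0$.

*Step 2. Trimming.* Choose $(a_1,a_2)\in[-A,A]^2$ with $|\tilde\gamma(a_1,a_2)|\ge1/A'$, and let $\sigma$ be the sign of this value. In the second half, keep only the ordered pairs with
$$|y_k-\tilde m(x_k)-a_k|\le2\eta_0,\qquad k=1,2.$$
Put $a_k'=a_k+\tilde m(0)-m(0)$. The $k$-th window lies in $\Omega$. It contains the band $|e-a_k'|\le\eta_0$ and is contained in the band $|e-a_k'|\le3\eta_0$. Denote the corresponding intervals by $J_k^0$ and $J_k$. On $J_1\times J_2$,
$$\sigma\gamma\ge1/A'-\eta_0-6A'\eta_0\ge1/(2A').$$

Given the first half, (H) therefore holds with $\sigma\gamma$ in place of $\gamma$, with $\kappa=1/(2A')$, and with $\pi_k$ the restriction of $\pi$ to the $k$-th window. Define $\check m$ as in Section 2 from the trimmed pairs, using the criterion $\sigma\Gamma_n$. The factor $\sigma$ restores the sign in (4.4), and the rest of the proof of Theorem 3.2(i) is unchanged.

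If some cell pair is empty, put $\check m=0$. The loss never exceeds $4A^2$, so the exceptional event of Step 1 contributes at most $C/n$. ■

**Proof of Theorem 3.5.** (i) Let $\Lambda_1$ and $\Lambda$ be the mean measures of the members and of the ordered pairs in a recorded cluster. By (M1), for every $\phi\ge0$,
$$\iint\frac{\phi(\xi)}{g(\xi')}\,\Lambda(d\xi,d\xi')=(K-1)\int\phi\,d\Lambda_1,\qquad\int\frac{d\Lambda_1}{g}=\lambda K. \tag{4.12}$$
A second model with the same law of the data satisfies (4.12) with $\tilde g$ and $\tilde\lambda$. Take $\phi=1/\tilde g$ in the first model and $\phi=1/g$ in the second. Since $\Lambda$ is symmetric, the two double integrals are equal. Hence $\lambda=\tilde\lambda$, and $\theta=(\lambda K)^{-1}\int d\Lambda_1$ is determined.

(ii) A complete $q$ does not factorize, so Theorem 3.1 applies with $J_0=\mathbb R$. After shifting the errors of the second model, we may assume $\tilde m=m$.

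Let $q_1$ be the marginal error density, and put $v_1(x)=(K-1)^{-1}\int v(x,x')dx'$. Then $\Lambda_1$ has density $\lambda v_1q_1g$. Hence $g/\tilde g=a(e)b(x)$, with $a=\tilde q_1/q_1$ and $b=\tilde v_1/v_1$. The first identity in (4.12), applied with $\tilde g$, becomes
$$\int v(x,x')b(x')\,dx'\int q(e,e')a(e')\,de'=(K-1)v_1(x)q_1(e)\quad\text{a.e.}$$
So $\mathbb E[a(\varepsilon_2)\mid\varepsilon_1]$ is constant, and it equals $\mathbb Ea(\varepsilon_2)=1$. Completeness gives $a=1$. Thus $\tilde q_1=q_1$ and $g/\tilde g=b(x)$.

If $g$ and $\tilde g$ depend on $y$ only, then $b$ is constant. It equals one because $\int v_1=\int\tilde v_1=K$.

(iii) For nondecreasing functions $H,H'$ with values in $[1/A,1]$, put
$$N(H)=\sum_{\text{records}}\frac1{H(y)},\qquad N(H,H')=\frac1{K-1}\sum_i\sum_{(\xi_1,\xi_2)\in\mathcal S_i}\frac1{H(y_1)H'(y_2)},$$
$$\Psi(H)=\sup_{H'}|N(H,H')-N(H')|.$$
Let $\hat G$ minimize $\Psi$, and set $\hat N=N(\hat G)$. A minimizer exists because only finitely many values of $H$ are involved. Since $N(H,H')$ is symmetric,
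$$|\hat N-N(G)|\le|N(\hat G)-N(G,\hat G)|+|N(\hat G,G)-N(G)|\le2\Psi(G).$$

Let $\delta_{il}$ indicate that member $l$ of population cluster $i$ is recorded. Then
$$N(G,H')-N(H')=\sum_{l=1}^K\sum_i\frac{Z_{il}}{H'(Y_{il})},\qquad Z_{il}=\delta_{il}\Big\{\frac1{K-1}\sum_{k\ne l}\frac{\delta_{ik}}{G(Y_{ik})}-1\Big\}.$$
Condition on all population values and fix $l$. The $Z_{il}$ are then independent, bounded and centered. Order them by $Y_{il}$. Summation by parts bounds the sum over $i$, uniformly in $H'$, by $A$ times the largest absolute partial sum. Doob's inequality gives $\mathbb E\Psi(G)\le C\sqrt N$.

Finally, $N(G)-N$ is conditionally a sum of $N$ independent, bounded, centered variables. Hence $\mathbb E|N(G)-N|\le C\sqrt N$. ■

## 5 Examples

*Random intercepts.* Let $\varepsilon_k=Z+\sigma\zeta_k$. Here the $\zeta_k$ are independent standard normal variables, and $Z$ is an independent, nondegenerate cluster effect with any distribution. Then $q$ is smooth and positive, and differentiation gives
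$$\gamma(e,e')=\sigma^{-4}\operatorname{Var}(Z\mid\varepsilon_1=e,\varepsilon_2=e')>0.$$
So (A3) holds on every compact interval, for suitable $A$ and $\kappa$. If $Z$ is normal, $q$ is also complete.

*Clayton dependence.* De Uña-Álvarez et al. (2010) simulate covariates with joint survival function $\{\exp(x/\beta)+\exp(x'/\beta)-1\}^{-\beta}$. Restricted to a compact square, this density has the form required in (A1). If the errors have the same law, then
$$\gamma(e,e')=\frac{(\beta+2)\exp\{(e+e')/\beta\}}{\beta^2\{\exp(e/\beta)+\exp(e'/\beta)-1\}^2}>0,$$
and (A3) holds on compact subintervals of $[0,\infty)$. The errors in their simulation are independent. Theorem 3.1(ii) shows that dependence among the covariates alone would not be enough here.

*Scope.* Condition (M1) covers independent or dependent left truncation, double truncation, and unknown detection limits that vary with $x$. It excludes a random truncation time shared by a whole cluster. Our results concern independent clusters of bounded size, not general $\alpha$-mixing sequences. The maximization of (2.2) is a finite but nonconvex problem, and we give neither an efficient algorithm nor a simulation study.

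## 6 Appendix

**Lemma 6.1 (Giné et al. (2000); Houdré and Reynaud-Bouret (2003))** *Let $W_1,\dots,W_n$ be i.i.d., and let $k$ be bounded and symmetric with $E\{k(W_1,W_2)\mid W_1\}=0$. Let $\|k\|_{\rm op}$ be the norm of the integral operator with kernel $k$ on $L_2$ of the law of $W_1$. There is an absolute constant $C$ such that, for $t\ge1$, with probability at least $1-C\exp(-t)$,*
$$\Big|\sum_{i\ne j}k(W_i,W_j)\Big|\le C\Big\{n\sqrt{t\,Ek^2}+nt\|k\|_{\rm op}+t^{3/2}\sqrt{n\|E(k^2\mid W_1)\|_\infty}+t^2\|k\|_\infty\Big\}.$$

**Lemma 6.2** *Let $t\ge1$. At most $\exp(2t)$ expansions (2.3) have length at most $t$. Suppose that $f_0\in\mathcal H^s$ on $[0,1]^d$, or that $d=1$ and $f_0$ is piecewise in $\mathcal H^s$. Then one of these expansions satisfies $\|f-f_0\|_2^2\le Ct^{-2s/d}$.*

**Proof.** Summing over all expansions gives
$$\sum\exp\{-2\ell(f)\}=\sum_{a\ge1}\exp(-2a)\sum_{L\ge0}\Big\{2\exp(-2)\Big(\sum_{k\ge1}k^{-2}\Big)^2\Big\}^L<1.$$
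This proves the first assertion.

Put $\alpha=s/d+1/2$. By the vanishing moments, the wavelet coefficients of $f_0$ satisfy $|b_i|\le Ci^{-\alpha}$, except when the support of $\psi_i$ meets a break point. There are at most $C$ exceptional indices at each level, and for them $|b_i|\le Ci^{-1/2}$.

For an integer $p\ge2$, take $a=\lceil\alpha\log_2p\rceil$ and round each $b_i$ toward zero to a multiple of $2^{-a}$. The squared error is at most
$$\sum_i\min(b_i^2,4^{-a})\le C(p+\ln p)\,p^{-2\alpha}\le Cp^{-2s/d}.$$

A nonexceptional coefficient survives only if $i\le C_1p$, and its integer value then satisfies $|z|\le(C_1p/i)^\alpha$. Since $1+\ln k\le k$, these coefficients contribute at most
$$C_1p+\alpha\sum_{i\le C_1p}\ln(C_1p/i)\le Cp$$
to the length. An exceptional coefficient survives only if $i\le Cp^{2\alpha}$. There are $O(\ln p)$ of these, and each contributes $O(\ln p)$.

The total length is thus at most $C_2p$. Take $p=\lfloor t/C_2\rfloor$ if this is at least two. Otherwise take $f=0$, which has length one. ■

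**Lemma 6.3 (Tsybakov (2009), Lemma 2.9 and Theorem 2.5)** *For $L\ge8$, there is a subset of $\{0,1\}^L$ that contains $0$ and at least $2^{L/8}$ other points, any two of which differ in at least $L/8$ places. Suppose that models indexed by this subset have targets at pairwise semidistance at least $2\delta$, and that $\mathrm{KL}(P_\omega,P_0)\le L/200$ for every $\omega$. Then every estimator has, under one of these models, error at least $\delta$ with probability at least an absolute positive constant.*
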